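# The order of the death sweep in multiple birth-and-death annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple birth-and-death algorithm of Descombes, Minlos and Zhizhina adds many objects at once and then examines every object for deletion, from the worst data term to the best. We ask which order should be used. We work on a finite set of sites, with repulsive energies in which one object raises the cost of another by at most $\varphi$. If the newborn objects are examined first, the invariant measure at inverse temperature $\beta$ and step $\delta$ is within $C\delta e^{\beta\varphi}$ of the Gibbs measure. The constant $C$ depends on the number of sites and on the activities, but not on the energy. In the worst case over pair energies with exclusions, the exponent $\varphi$ cannot be lowered by any order chosen from the objects present, their status (old or newborn) and the ranking of their data terms. If the order also ignores the status, as the original one does, no exponent depending on $\varphi$ alone is sufficient.

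**Key-words:** birth-and-death dynamics, simulated annealing, scan order, object detection

## 1 Introduction

We study the order in which objects are examined in the algorithm of Descombes, Minlos and Zhizhina [1]. That algorithm minimizes an energy on configurations of discs by discretizing a reversible birth-and-death dynamics. Its analysis in [1] treats all deaths in a step as simultaneous. It imposes the relation $\delta e^{\beta b}<\mathrm{const}$ between the step $\delta$ and the inverse temperature $\beta$, where $b$ is the largest energy that one disc can contribute.

The program in [1, Section 6.2] proceeds differently: it sorts the discs by their data term and decides on them one after another. At fixed temperature, the effect of this order disappears as $\delta\to0$. At low temperature it can decide which configuration is found. A newborn disc that is about to be rejected still raises the death rates of the discs examined before it, and many such contributions can add up.

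We consider a finite set of sites and a repulsive energy whose largest interaction between two objects is $\varphi$. Our results are the following.

1) If the newborn objects are examined before the old ones, the condition $\delta e^{\beta\varphi}\to0$ is sufficient, whatever the data. The chain then relaxes at least as fast as the continuous dynamics, up to a constant and with its spectral gap capped at 1 (Theorems 1 and 2, Main theorem).

2) Suppose that the order uses the energy only through the ranking of the data terms, and ignores which objects are newborn. Then there are pair energies with $\varphi=1$ and arbitrarily large $b$ for which it fails even with $\delta=e^{-\beta b/6}$ (Theorem 3).

3) Even if such an order is told which objects are newborn, it cannot guarantee an exponent smaller than $\varphi$ (Theorem 4).

The examples in 2) and 3) use exclusions between sites and are not disc energies. For the disc energy of [1] with radius 3 pixels, result 1) replaces an exponent $b$, typically above 36, by $5/6$. We also show that the original order can select a wrong configuration in that model.

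Relations between temperature and step were studied further in [2]. The bias caused by simultaneous updates is a classical subject for spin systems [3, 4], and conditions independent of the external field are known for reversible stochastic cellular automata [5, 6]. For the Gibbs sampler, the scan order affects the mixing time [7] but not the invariant measure. We know of no earlier analysis of the order in the present algorithm.

We compare invariant measures through the Poisson equation, as in Stein's method [8] and in numerical analysis [9]. We also use the elementary bound on electrical currents [10] and multiplicative reversibilization [11]. The main new estimate is Lemma 1, which shows that configurations with a very large death rate carry very little current.

## 2 Description of the model

### 2.1 Configuration space

Let $I$ be a finite set of sites, for instance the pixels of an image. The admissible configurations form a family $\Gamma$ of subsets of $I$ which contains the singletons and is closed under taking subsets. This allows any hard core constraint. Put $N=\max_{\gamma\in\Gamma}|\gamma|$.

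Each site has an activity $z_x\in[1/\bar z,\bar z]$, where $\bar z\ge1$. We write $z^\gamma=\prod_{x\in\gamma}z_x$.

### 2.2 Energy function

Let $H:\Gamma\to\mathbb R$ satisfy $H(\emptyset)=0$, and set
$$E(x,\gamma)=H(\gamma\cup x)-H(\gamma),\qquad h(x)=H(\{x\}),\qquad b=\max_{\gamma\in\Gamma}\max_{x\in\gamma}E(x,\gamma\setminus x).$$
We call $h$ the data term. We assume that $H$ is *repulsive with strength at most $\varphi$*:
$$0\le E(x,\gamma\cup y)-E(x,\gamma)\le\varphi \tag{1}$$
for all distinct $x,y\notin\gamma$ with $\gamma\cup\{x,y\}\in\Gamma$. A pair energy
$$H(\gamma)=\sum_{x\in\gamma}h(x)+\sum_{\{x,y\}\subset\gamma}H_2(x,y)$$
satisfies (1) if its penalties $H_2$ lie in $[0,\varphi]$. There is no restriction on $h$.

For $\beta>0$, the Gibbs measure is $\mu(\gamma)=Z_\beta^{-1}z^\gamma e^{-\beta H(\gamma)}$. As $\beta\to\infty$ it converges to the measure $\mu_\infty$ proportional to $z^\gamma$ on the global minimizers of $H$.

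## 3 Continuous dynamics and ordered sweeps

For $x\in\gamma$ let $a_x(\gamma)=e^{\beta E(x,\gamma\setminus x)}$. By (1), this rate increases with $\gamma$. On $\Gamma$, the generator of [1] reads
$$Lg(\gamma)=\sum_{x\in\gamma}a_x(\gamma)\big(g(\gamma\setminus x)-g(\gamma)\big)+\sum_{y\notin\gamma,\ \gamma\cup y\in\Gamma}z_y\big(g(\gamma\cup y)-g(\gamma)\big).$$
It is reversible, since
$$c(x,\gamma):=\mu(\gamma)a_x(\gamma)=z_x\,\mu(\gamma\setminus x). \tag{2}$$
We denote by $\lambda$ the minimum of 1 and the spectral gap of $L$.

Let $0<\delta\le1$. One step of the discrete process, started from $\xi\in\Gamma$, has two parts.

- **Birth.** A set $B$, disjoint from $\xi$ and with $\xi\cup B\in\Gamma$, is added with probability $\delta^{|B|}z^B/\Xi(\xi)$. Here $\Xi(\xi)$ is the normalizing factor.
- **Death sweep.** The points of $\xi\cup B$ are examined once each, in some order. The point $x$ is removed with probability $\delta a_x/(1+\delta a_x)$, where $a_x$ is computed in the configuration present at that moment.

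A *rule* assigns to each pair $(\xi,B)$ a probability distribution on the orderings of $\xi\cup B$. The resulting transition matrix $Q$ is irreducible and aperiodic. We denote its invariant measure by $\nu$. We distinguish three kinds of rule.

- A rule is *newborn-first* if all points of $B$ precede all points of $\xi$. The order inside each group is arbitrary and may depend on $H$, $\beta$ and $\delta$.
- A *ranking rule* depends only on $\xi$, on $B$, and on the ranking (ties allowed) of the numbers $h(x)$, $x\in\xi\cup B$.
- A ranking rule is *age-blind* if it depends on $\xi$ and $B$ only through $\xi\cup B$.

Sorting by decreasing $h$, as in [1], is age-blind. So are the raster order and the uniformly random order. Sorting first $B$ and then $\xi$ by decreasing $h$ is a newborn-first ranking rule.

## 4 Convergence of the newborn-first process

In this section and in Appendices A and B, $C$ denotes a constant which may change from line to line and satisfies
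$$1\le C\le(2|I|\bar z)^{c_N}, \tag{3}$$
where $c_N$ depends only on $N$. Constants in $O(\cdot)$ are of the same kind. In particular, they do not depend on $H$, $\varphi$, $\beta$, $\delta$ or the rule. Note that $|\Gamma|\le C$ and $1\le\Xi\le1+C\delta$.

We write $\|\cdot\|$ for the total variation distance, and put
$$\Theta=\delta e^{\beta\varphi},\qquad M(\gamma)=\max\big(1,\max_{x\in\gamma}a_x(\gamma)\big),\qquad M(\emptyset)=1.$$

**Theorem 1.** *There is a constant $C$ such that, under (1), for every newborn-first rule and $\Theta\le1/C$,*
$$\nu(\gamma)\le2\mu(\gamma)\quad\text{and}\quad\Big|\frac{\nu(\gamma)}{\mu(\gamma)}-1\Big|\le C\big(\Theta+\delta M(\gamma)\big)\qquad\text{for all }\gamma\in\Gamma. \tag{4}$$

The proof is in Appendix A. The products $\delta a_x(\gamma)$ may be arbitrarily large here, so $(Q-\mathrm{Id})/\delta$ need not be close to $L$.

**Theorem 2.** *There is a constant $C$ such that, under (1), for every newborn-first rule, $\Theta\le1/C$ and $n\ge0$,*
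$$\|Q^n(\emptyset,\cdot)-\nu\|\le Z_\beta^{1/2}e^{-n\delta\lambda/C}.$$

The proof is in Appendix B. Together the two theorems give our main result.

**Main theorem.** *Under (1), for every newborn-first rule and all $\beta>0$, $\delta\in(0,1]$, $n\ge0$,*
$$\|Q^n(\emptyset,\cdot)-\mu\|\le C\,\delta e^{\beta\varphi}+Z_\beta^{1/2}e^{-n\delta\lambda/C}. \tag{5}$$
*In particular, for fixed $\Gamma$, $H$ and activities, $Q^n(\emptyset,\cdot)\to\mu_\infty$ whenever*
$$\beta\to\infty,\qquad\delta e^{\beta\varphi}\to0,\qquad n\delta\lambda/\beta\to\infty.$$

**Proof.** If $\Theta>1/C$, then (5) is trivial. Otherwise Theorems 1 and 2 apply. By (2), $\mu(\gamma)M(\gamma)\le\bar z$. Multiplying the second bound in (4) by $\mu(\gamma)$ and summing therefore gives $\|\nu-\mu\|\le C(\Theta+\delta)\le C\Theta$. Theorem 2 now yields (5). The limit follows because $\log Z_\beta$ grows at most linearly in $\beta$. ∎

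**Remark.** By the first bound in (4), the invariant measure concentrates on the global minimizers even if $\delta e^{\beta\varphi}$ is only kept below a small constant.

## 5 Other orders

In this section all activities equal 1, and constants may depend on the example and on the rule. We first show that the distinction between old and newborn objects is needed.

**Theorem 3.** *Let $m\ge2$ be an integer and fix an age-blind ranking rule on $4m+1$ sites. There are a family $\Gamma$ and a pair energy with penalties in $\{0,1\}$, with $b\le2m$ and with a unique minimizer $\bar\gamma$, such that $\nu(\bar\gamma)\to0$ as $\beta\to\infty$, uniformly in $\delta\in[e^{-\beta m/3},1]$.*

**Proof.** Single out a site $w$ and let $U$ be the set of the other $4m$ sites. The admissible configurations are $\{w\}$ and the subsets of $U$. Put
$$h(w)=-3m^2+\tfrac12,\qquad h(x)=-m-\eta_x\quad(x\in U),$$
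where the $\eta_x>0$ are distinct and $\sum_x\eta_x<1/4$.

The distribution of the order used on the full configuration $U$ is now determined. Choose an order of positive probability. Let $\bar\gamma$ consist of its first $3m$ points and $B$ of its last $m$ points. Put a penalty 1 between every point of $\bar\gamma$ and every point of $B$, and no other penalty. Then $b\le2m$.

If the $\eta_x$ are omitted, a configuration with $i$ points in $\bar\gamma$ and $l$ points in $B$ has the integer energy $(m-i)(m-l)-m^2$. Its minimum $-3m^2$ is attained only at $(i,l)=(3m,0)$. Hence $\bar\gamma$ is the unique minimizer of $H$.

Starting from $\bar\gamma$, suppose that exactly $B$ is born, the chosen order is used, and every point dies. A point $x\in\bar\gamma$ is then examined with $E=-\eta_x$, and a point $x\in B$ with $E=-m-\eta_x$. Thus, for some $c>0$,
$$\nu(\emptyset)\ge\nu(\bar\gamma)Q(\bar\gamma,\emptyset)\ge c\,\nu(\bar\gamma)\,\delta^{5m}e^{-\beta(m^2+1/4)}.$$
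The state $\{w\}$ is entered from $\emptyset$ with probability at least $c\delta$, and it is left with probability at most $\delta e^{\beta h(w)}$. Stationarity gives $c\,\nu(\emptyset)\le e^{\beta h(w)}$. Therefore
$$\nu(\bar\gamma)\le c^{-2}\delta^{-5m}e^{-\beta(2m^2-3/4)}\le c^{-2}e^{-\beta(m^2/3-3/4)}\to0.\qquad∎$$

For the same energies, every newborn-first rule succeeds with $\delta=o(e^{-\beta})$, however large $m$ is. The next theorem shows that this exponent is optimal in the worst case.

**Theorem 4.** *Let $0\le\kappa<\varphi$ and fix any ranking rule on five sites. There is a pair energy, with one excluded pair of sites, penalties in $[0,\varphi]$ and a unique minimizer $\bar\gamma$, such that $\nu(\bar\gamma)\to0$ whenever $\beta\to\infty$ and $\beta^{-1}\log(1/\delta)\to\kappa$.*

The proof is in Appendix C.

## 6 Application to object detection

### 6.1 The pixel model

In [1, Section 6], $I$ is the pixel lattice, every subset of $I$ is admissible, and
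$$H_2(x,y)=\max\Big(0,\,1-\frac{|x-y|}{2r}\Big). \tag{6}$$
Independent births with probabilities $\pi_x$ correspond to $\delta z_x=\pi_x/(1-\pi_x)$, so a non-homogeneous birth map is covered. For $2r\ge1$, condition (1) holds with $\varphi=1-1/(2r)$.

For $r=3$, the radius used for the trees in [1], we get $\varphi=5/6$. On the other hand,
$$b\ge\sum_{v\in\mathbb Z^2,\ 0<|v|<6}\Big(1-\frac{|v|}6\Big)>36$$
as soon as one pixel at distance at least 6 from the border has a nonnegative data term. The corresponding sum for general $r$ grows like $r^2$, while $\varphi$ stays below 1.

The original order can fail in this model, without any exclusion between sites.

**Proposition.** *Let $2r\ge2$ be an integer, let $I$ contain a row of $2r+1$ pixels, and let $0\le\kappa<\varphi=1-1/(2r)$. Use the penalty (6) and sort by decreasing $h$. There is a data term for which $H$ has a unique minimizer $\bar\gamma$ and $\nu(\bar\gamma)\to0$ as $\beta\to\infty$, uniformly in $\delta\in[e^{-\kappa\beta},1]$.*

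**Proof.** Take pixels $y,x,s$ at positions $0,1,2r$ of the row, and choose $0<\eta<\min\big(1/(2r),(\varphi-\kappa)/2\big)$. Put
$$h(y)=-2\eta,\qquad h(x)=-\eta-\frac1{2r},\qquad h(s)=-2,$$
and $h=2$ at all other pixels, which we call the background.

A minimizer contains no background pixel, and it contains $s$. Adding $x$, $y$ or both to $\{s\}$ changes the energy by $-\eta$, $-2\eta$ or $\varphi-3\eta$ respectively. Hence $\bar\gamma=\{s,y\}$.

The sweep examines the background first, and then $y$, $x$, $s$. Let $X$ be the set of configurations containing $x$ but not $y$. If $x$ alone is born from $\bar\gamma$, then with probability at least $1/4$ the point $y$ dies and $x$ survives. So $Q(\bar\gamma,X)\ge c\delta$ for some $c>0$.

To leave $X$, one of three events must occur.

- A background pixel survives. This has probability at most $|I|\delta^{-1}e^{-2\beta}$.
- The point $y$ is born and survives in the presence of $x$. This has probability at most $\bar z e^{-\beta(\varphi-2\eta)}$.
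- The point $x$ dies with no neighbour other than possibly $s$. This has probability at most $\delta e^{-\beta\eta}$.

Each bound is $o(\delta)$, uniformly in the stated range. Equality of the stationary flows into and out of $X$ gives $\nu(\bar\gamma)\to0$. ∎

Decreasing the temperature and the step by constant factors, as in [1], gives $\log(1/\delta)=o(\beta)$. The Proposition therefore applies to the invariant measures along that schedule.

### 6.2 The continuum model

The polynomial bound (3) allows the grid to be refined as the temperature falls. Consider the hard core space of [1], consisting of configurations in a bounded planar domain $V$ with mutual distances at least $\epsilon$. Let $\mu_\beta^V$ be the continuum Gibbs measure with activity $z$.

**Corollary.** *Suppose that $H$ satisfies (1) and is Lipschitz on the closure of each stratum. Suppose that its global minimizers have all points interior to $V$ and all distances greater than $\epsilon$. Run a newborn-first chain $X_n$ from $\emptyset$ on the sites $V\cap\beta^{-2}\mathbb Z^2$, with*
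$$z_x=z\beta^{-4},\qquad\delta=e^{-\kappa\beta},\qquad n\delta\ge e^{\beta d},$$
*where $\kappa>\varphi$ and $d>\sup H-\inf H$. Then $\mathbb E F(X_n)-\langle F\rangle_{\mu^V_\beta}\to0$ as $\beta\to\infty$, for every bounded continuous $F$.*

**Proof.** The hard core bounds $N$, so $C$ grows at most polynomially in $\beta$. Joining each configuration to $\emptyset$ by at most $N$ deletions gives
$$\lambda\ge\min\big(1,\ N^{-1}\min c(x,\gamma)\big)\ge e^{-\beta(\sup H-\inf H)}/C.$$
Hence the right side of (5) tends to 0.

It remains to compare the grid and continuum Gibbs measures. Since $H$ is Lipschitz, both partition functions are at least $e^{-\beta\min H}$ divided by a polynomial in $\beta$. Both measures therefore give exponentially small mass to the complement of any fixed neighbourhood of the minimizers. Choose this neighbourhood away from the boundaries of the strata. There the grid sums are Riemann sums for the continuum integrals, and $e^{-\beta H}$ varies on each cell by a factor tending to 1 uniformly. ∎

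Under the additional hypotheses of [1, Theorem 1], the law of $X_n$ thus converges to the zero-temperature measure described there.

## 7 Conclusion

For repulsive energies on a finite set of sites, examining the newborn objects first makes the step exponent depend only on the largest single interaction. Among ranking rules this is optimal in the worst case, and no age-blind rule has such a guarantee. The change amounts to one more key in the sort.

The constant $C$ is very large for a full image, so our results determine exponents and do not supply a practical value of $\delta$. We have reached the continuum only through refining grids, and we have not treated attractive interactions. Finally, Theorem 4 concerns changes of order only. It does not apply to samplers that interleave single births and deaths, which can preserve $\mu$ exactly.

## Appendix A. Proof of Theorem 1

Put $p(\gamma)=\min(1,\delta M(\gamma))$. Both $M$ and $p$ increase with $\gamma$, and $p\ge\delta$. An *edge* is a pair $(\gamma\setminus x,\gamma)$, with lower end $\gamma\setminus x$ and upper end $\gamma$.

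Suppose that $u\in\gamma$ satisfies $a_u(\gamma)=M(\gamma)$. Let $x\in\gamma\setminus u$ and $T=\gamma\setminus\{u,x\}$. Then (1) and (2) give
$$c(x,\gamma)=\frac{z_xz_u\,\mu(T)}{a_u(\gamma\setminus x)}\le\bar z^{\,2}\mu(T)\,\frac{e^{\beta\varphi}}{M(\gamma)}. \tag{7}$$

Fix $\zeta\in\Gamma$ and let $g$ solve the Poisson equation
$$Lg=\mathbf 1_{\{\zeta\}}/\mu(\zeta)-1. \tag{8}$$
A solution exists because $L$ is irreducible and the right side has mean zero under $\mu$. Define the current through an edge by $j(x,\gamma)=c(x,\gamma)\big(g(\gamma)-g(\gamma\setminus x)\big)$. Equation (8) becomes
$$\sum_y j(y,\gamma\cup y)-\sum_{x\in\gamma}j(x,\gamma)=\mathbf 1_{\{\gamma=\zeta\}}-\mu(\gamma). \tag{9}$$

**Lemma 1.** *For every edge,*
$$|j(x,\gamma)|\le1\qquad\text{and}\qquad|j(x,\gamma)|\le C\,\frac{e^{\beta\varphi}+M(\zeta)}{M(\gamma)}.$$

**Proof.** Suppose that $g$ differs at the two ends of the edge. Sum (9) over a level set $\{g\ge t\}$ containing exactly one of them. The internal edges cancel, and all boundary edges contribute with the same sign. The sum of the right sides lies in $[-1,1]$. This proves the first bound.

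We prove the second by downward induction on $|\gamma|$. If $M(\gamma)=1$, it follows from the first. Otherwise choose $u$ with $a_u(\gamma)=M(\gamma)$, and put $\Delta=g(\gamma)-g(\gamma\setminus u)$.

For $x\ne u$, both $\gamma\setminus u$ and $\gamma\setminus x$ are joined by an edge to $T=\gamma\setminus\{u,x\}$. The first bound therefore gives $|g(\gamma\setminus u)-g(\gamma\setminus x)|\le2\bar z/\mu(T)$. By (7),
$$j(x,\gamma)=c(x,\gamma)\Delta+O\big(e^{\beta\varphi}/M(\gamma)\big). \tag{10}$$
This also holds for $x=u$, with no error term.

Insert (10) into (9). The right side of (9) has absolute value at most $(M(\zeta)+\bar z)/M(\gamma)$. The currents $j(y,\gamma\cup y)$, if any, are bounded by the induction hypothesis, and $M(\gamma\cup y)\ge M(\gamma)$. Hence
$$|\Delta|\sum_{x\in\gamma}c(x,\gamma)\le C\,\frac{e^{\beta\varphi}+M(\zeta)}{M(\gamma)}.$$
Together with (10), this proves the bound. The induction has at most $N$ stages, so (3) is preserved. ∎

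Set $\omega=\Theta+\delta M(\zeta)$, so that $\omega\ge\delta$. Lemma 1 implies
$$p(\gamma)\,|j(x,\gamma)|\le C\omega. \tag{11}$$

**Lemma 2.** *For a newborn-first rule and every $\xi\in\Gamma$,*
$$\mu(\xi)\,\big|Qg(\xi)-g(\xi)-\delta Lg(\xi)\big|\le C\delta\omega.$$

**Proof.** Fix a newborn set $B$, put $\gamma=\xi\cup B$, and fix a newborn-first order. An outcome of the sweep is described by the set $Y\subset B$ of surviving newborns and the set $D\subset\xi$ of killed old points. Its result is $\xi'=(\xi\cup Y)\setminus D$. Let
$$J=\mu(\xi)\,\frac{\delta^{|B|}z^B}{\Xi(\xi)}\,\mathbb P(\text{this outcome}\mid B,\text{ order}).$$
The quantity $\mu(\xi)(Qg-g)(\xi)$ is obtained by summing $J\,(g(\xi')-g(\xi))$ over outcomes, averaging over orders, and summing over $B$. All the estimates below are uniform in the order.

*Principal outcomes.* These are one birth with no death, and one death with no birth. In both cases the move follows an edge $(\gamma\setminus x,\gamma)$. Every rate in the sweep is at most $M(\gamma)$, so
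$$J=\delta\,c(x,\gamma)\big(1+O(p(\gamma))\big).$$
By (11), these outcomes contribute $\delta\mu(\xi)Lg(\xi)+O(\delta\omega)$.

*A path for each outcome.* Go from $\xi$ to $\xi'$ by adding the points of $Y$ one at a time, and then deleting the points of $D$ in the order of the sweep. We claim that every configuration $T$ on this path satisfies
$$J\le C\,\delta^{|\gamma\setminus T|}\mu(T). \tag{12}$$
For $T=\xi$, this follows by bounding all the sweep probabilities by 1. Each step along the path then uses one of these probabilities.

- When $y\in Y$ is examined, all of $\xi\cup Y$ is present, since no old point has yet been examined. At the step $T\to T\cup y$ we may therefore bound its survival probability by
$$\frac1{\delta a_y(T\cup y)}=\frac{\mu(T\cup y)}{\delta z_y\,\mu(T)}.$$
- When $x\in D$ is examined, all rejected newborns have gone. The configuration present is therefore exactly the current configuration $T$ of the path. Its death probability is at most
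$$\delta a_x(T)=\frac{\delta z_x\,\mu(T\setminus x)}{\mu(T)}.$$

Multiplying these bounds proves (12).

*Other outcomes.* Write $g(\xi')-g(\xi)$ as a sum over the at most $N$ edges of the path. Consider first an edge whose lower end $T$ has $|\gamma\setminus T|\ge2$. By Lemma 1, the increment of $g$ along it is at most $\bar z/\mu(T)$ in absolute value. By (12), its contribution is $O(\delta^2)$, and hence $O(\delta\omega)$.

Any other edge has the form $(\gamma\setminus x,\gamma)$ with $x\in B\cup D$, and it can occur only if $Y=B$. By (2) and monotonicity, $\mu(\xi)z^B\le\mu(\gamma)\prod_{y\in B}a_y(\gamma)$. Each $y\in B$ survives with probability $1/(1+\delta a_y(\gamma))$, so
$$J\le\mu(\gamma)\prod_{v\in B\cup D}\min\big(1,\delta a_v(\gamma)\big).$$
The outcome is not principal, so $|B\cup D|\ge2$. Bound the factor of $x$ by $\delta a_x(\gamma)$ and one other factor by $p(\gamma)$. This gives $J\le\delta\,c(x,\gamma)p(\gamma)$. By (11), the edge contributes $O(\delta\omega)$. ∎

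**End of the proof.** Let $f=\nu/\mu$ and $F=\max f$. Multiply the estimate of Lemma 2 by $f(\xi)$ and sum over $\xi$. Invariance gives $\nu(Qg-g)=0$, and (8) gives $\nu(Lg)=f(\zeta)-1$. Therefore
$$|f(\zeta)-1|\le C_1F\big(\Theta+\delta M(\zeta)\big)\qquad\text{for every }\zeta\in\Gamma, \tag{13}$$
with $C_1$ as in (3). It remains to prove that $F\le2$.

Put $\tau=1/(8C_1)$, and suppose that $\Theta\le\tau$ and $F>2$. If $\delta M(\zeta)\le\tau$, then (13) gives
$$F-f(\zeta)\ge F/4. \tag{14}$$
This includes $\zeta=\emptyset$.

If $\delta M(\zeta)>\tau$, we use stationarity in the form
$$f(\zeta)=\sum_\xi f(\xi)\,\frac{\mu(\xi)Q(\xi,\zeta)}{\mu(\zeta)}.$$
By (12) with $T=\zeta$, the steps in which some point dies contribute at most $C\delta F$. In the remaining steps, $\xi=\zeta\setminus B$ and all points survive. The coefficient of $f(\zeta\setminus B)$ is then at most
$$\prod_{y\in B}\delta a_y(\zeta)\Big/\prod_{x\in\zeta}\big(1+\delta a_x(\zeta)\big).$$
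These upper bounds sum to 1 over $B\subset\zeta$. Since $\delta\le\tau$, some $x\in\zeta$ has $\delta a_x(\zeta)>\tau$. So the bounds with $B\ne\emptyset$ sum to at least $t=\tau/(1+\tau)$.

Write $d_k=\min_{|\gamma|\le k}(F-f(\gamma))$. We have shown that
$$F-f(\zeta)\ge t\,d_{|\zeta|-1}-C\delta F.$$
Combined with (14), this gives $d_k\ge t^kF/4-kC\delta F$ by induction on $k$. But $d_N=0$, which is a contradiction if $\delta<t^N/(4NC)$. Since $\delta\le\Theta$, this last condition holds when $\Theta\le1/C'$, for a suitable $C'$ as in (3). Thus $F\le2$, and (13) gives (4). ∎

## Appendix B. Proof of Theorem 2

Let $Q^*$ be the adjoint of $Q$ in $L^2(\nu)$. As in [11], for a function $u$ on $\Gamma$ put
$$\mathcal D=\operatorname{Var}_\nu(u)-\operatorname{Var}_\nu(Q^*u)=\sum_\zeta\nu(\zeta)\operatorname{Var}_{Q^*(\zeta,\cdot)}(u).$$
Write each variance on the right as a sum over pairs of states, and keep only the pairs containing $\zeta$. This gives
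$$\mathcal D\ge\sum_{\xi,\zeta}\nu(\xi)Q(\xi,\zeta)Q(\zeta,\zeta)\big(u(\xi)-u(\zeta)\big)^2. \tag{15}$$
Note that $Q(\zeta,\zeta)\ge1/C$ if $\delta M(\zeta)\le1$, and that $1-Q(\zeta,\zeta)\le Cp(\zeta)$ for every $\zeta$. We shall prove
$$\operatorname{Var}_\nu(u)\le C\mathcal D/(\delta\lambda). \tag{16}$$

*Calm configurations.* Call $\gamma$ calm if $M(\gamma)\le e^{\beta\varphi}$. The empty set is calm, and so are all subsets of calm configurations. By Theorem 1, $\mu/2\le\nu\le2\mu$ on calm configurations when $\Theta\le1/C$. For calm $\gamma$ and $x\in\gamma$ we also have $Q(\gamma\setminus x,\gamma)\ge\delta z_x/C$. Hence (15) gives
$$c(x,\gamma)\big(u(\gamma)-u(\gamma\setminus x)\big)^2\le C\mathcal D/\delta. \tag{17}$$

Define $\tilde u=u$ on calm configurations. For any other $\gamma$, choose $v$ with $a_v(\gamma)=M(\gamma)$ and set recursively $\tilde u(\gamma)=\tilde u(\gamma\setminus v)$.

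Then $\tilde u$ satisfies (17) on every edge, by induction on $|\gamma|$. Indeed, let $\gamma$ not be calm. The increment vanishes for $x=v$. For $x\ne v$, it is the difference of the increments along the two edges from $T=\gamma\setminus\{v,x\}$ to $\gamma\setminus v$ and to $\gamma\setminus x$. Both edges have $c\ge\mu(T)/\bar z$, while $c(x,\gamma)\le\bar z^{\,2}\mu(T)$ by (7).

Summing over the edges bounds the Dirichlet form of $\tilde u$ for $L$ by $C\mathcal D/\delta$. With $\bar u=\mu(\tilde u)$, the spectral gap inequality now gives
$$\nu(\xi)\big(u(\xi)-\bar u\big)^2\le C\mathcal D/(\delta\lambda) \tag{18}$$
for every calm $\xi$.

*Other configurations.* If $\xi$ is not calm, there is a proper subset $\zeta$ of $\xi$ with
$$\delta M(\zeta)\le1,\qquad Q(\xi,\zeta)\ge p(\xi)/C. \tag{19}$$
If $\delta M(\xi)\le1$, we obtain $\zeta$ by removing a point of largest rate.

If $\delta M(\xi)>1$, consider a step with no births in which each point dies exactly when its current rate exceeds $1/\delta$. This event has probability at least $2^{-N}/\Xi(\xi)$. At least one point dies, and by monotonicity the survivors have final rates at most $1/\delta$. The result may depend on the order, but one of the possible results satisfies (19).

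From (15) and (19) we get $\nu(\xi)(u(\xi)-u(\zeta))^2\le C\mathcal D/\delta$. Stationarity also gives
$$\nu(\xi)Q(\xi,\zeta)\le\nu(\zeta)\big(1-Q(\zeta,\zeta)\big)\le C\nu(\zeta)p(\xi),$$
so $\nu(\xi)\le C\nu(\zeta)$. Thus (18) for $\zeta$ implies (18) for $\xi$. Induction on $|\xi|$ and summation over $\xi$ prove (16).

Finally, the density of $Q^n(\emptyset,\cdot)$ with respect to $\nu$ evolves under $Q^*$. Its initial variance is at most $1/\nu(\emptyset)\le2Z_\beta$. By (16), each step multiplies the variance by at most $1-\delta\lambda/C$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C. Proof of Theorem 4

**The example.** The sites are $y$, $w$ and three *leaves*, which form a set $U$. A configuration is admissible unless it contains both $y$ and $w$. The penalty is $\varphi$ between $y$ and a leaf, $\psi$ between two leaves, and 0 between $w$ and a leaf. Each leaf has data term $-\eta$. We put $h(y)=-10\varphi$, and we shall choose $h(w)$ in $[-10\varphi,-7\varphi]$.

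Choose $\eta,\psi>0$ such that
$$2\psi<\eta,\qquad s:=\varphi-\kappa-\eta>6\psi,$$
and such that no nontrivial integer combination of $\eta$ and $\psi$ belongs to $\mathbb Z\varphi+\mathbb Z\kappa$. The last requirement excludes only countably many lines. The ranking within each admissible configuration is the same for all these choices, so the distributions of the orders are fixed.

Let $\mathcal Y$ and $\mathcal W$ be the sets of configurations containing $y$ and $w$ respectively, and put $\Lambda_0=3\eta-3\psi$. The unique minimizer on $\mathcal Y$ is $\{y\}$, with energy $h(y)$. The unique minimizer on $\mathcal W$ is $U\cup w$, with energy $h(w)-\Lambda_0$. Configurations outside $\mathcal Y\cup\mathcal W$ have energy at least $-\Lambda_0$ and are not global minimizers.

We call $-\lim\beta^{-1}\log P$ the *cost* of a probability $P$. Every transition probability has a cost, possibly infinite. So does every $\nu(\gamma)$, because the Markov chain tree formula expresses it as a ratio of finite sums of products of transition probabilities [12, Chapter 6, Lemma 3.1]. While $y$ is present:

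- the birth of a leaf costs $\kappa$;
- the survival of a leaf in the presence of $i$ other leaves costs $s+i\psi$;
- the death of a leaf, the survival of $y$, and any order of positive probability cost 0.

**Step 1: the invariant measure inside $\mathcal Y$.** For $S\subset U$, let $v(S)$ be the cost of $\nu(S\cup y\mid\mathcal Y)$ and let $q(S',S)$ be the cost of $Q(S'\cup y,S\cup y)$. We claim that
$$v(S)=q(\emptyset,S). \tag{20}$$
The list of costs gives
$$q(S',S)\ge\kappa|S\setminus S'|+s|S|,\qquad q(\emptyset,S)\le(\kappa+s)|S|+6\psi\le3\varphi.$$

The stationary flow into $\mathcal Y$ equals the flow out, which is at most $e^{-7\varphi\beta}\nu(\mathcal Y)$. Stationarity at $S\cup y$ therefore shows that $v(S)>0$ for $S\ne\emptyset$. Hence $v(\emptyset)=0=q(\emptyset,\emptyset)$, and $v(S)\le q(\emptyset,S)\le3\varphi$.

The flow from outside $\mathcal Y$ is thus negligible. For each $S\neq\emptyset$ there is a set $S'$ with $v(S)=v(S')+q(S',S)$, and then $v(S')<v(S)$. Induction on the value of $v$ gives $v(S)\ge(\kappa+s)|S|$, and more precisely
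$$v(S)\ge(\kappa+s)|S'|+\kappa|S\setminus S'|+s|S|\ge(\kappa+s)|S|+s|S'|.$$
Since $s>6\psi$, this is compatible with $v(S)\le q(\emptyset,S)$ only if $S'=\emptyset$. This proves (20).

**Step 2: the death rate of $y$.** Start one step from $\nu(\cdot\mid\mathcal Y)$, and let $\ell$ be the number of leaves present when $y$ is examined. Put
$$\Lambda=\lim\beta^{-1}\log\mathbb E\,e^{\beta\varphi\ell}\in[0,3\varphi].$$
By (20), $\Lambda$ is a maximum over finitely many histories. Each history consists of a complete step from $\{y\}$ to some $S\cup y$, followed by a second step up to the examination of $y$. In particular, $\Lambda$ does not depend on $h(w)$.

Suppose that a maximizing history has $k$ births and $\sigma$ survivals of leaves. Let $\rho$ be the sum, over these survivals, of the number of other leaves present. Then
$$\Lambda=\varphi(\ell-\sigma)-\kappa(k-\sigma)+\sigma\eta-\rho\psi.$$

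We show that $\Lambda\ne\Lambda_0$. If they were equal, the choice of $\eta$ and $\psi$ would force
$$\sigma=3,\qquad\rho=3,\qquad\varphi(3-\ell)=\kappa(3-k).$$
Since $k\ge\ell$ and $\kappa<\varphi$, the last equation gives $\ell=3$. All three leaves are therefore present throughout the second sweep until $y$ is examined.

The first sweep has $|S|$ survivals, each in the presence of at least $|S|-1$ other leaves. The second has $3-|S|$ survivals, each in the presence of two. Hence
$$\rho\ge|S|(|S|-1)+2(3-|S|)\ge4,$$
which contradicts $\rho=3$.

**Step 3: the choice of $h(w)$.** The chain cannot pass between $\mathcal Y$ and $\mathcal W$ in one step. From any other configuration, it enters each of them with probability of order $\delta$. The stationary flows out of $\mathcal Y$ and out of $\mathcal W$ are therefore comparable.

Up to factors between $1/2$ and 1, these flows equal $\nu(\mathcal Y)\,\delta e^{\beta h(y)}\,\mathbb E e^{\beta\varphi\ell}$ and $\nu(\mathcal W)\,\delta e^{\beta h(w)}$. Consequently
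$$\beta^{-1}\log\frac{\nu(\mathcal Y)}{\nu(\mathcal W)}\to h(w)-h(y)-\Lambda.$$

Take $h(w)=h(y)+(\Lambda+\Lambda_0)/2$, which lies in the permitted interval. If $\Lambda>\Lambda_0$, the unique global minimizer is $\{y\}$ and $\nu(\mathcal Y)\to0$. If $\Lambda<\Lambda_0$, it is $U\cup w$ and $\nu(\mathcal W)\to0$. ∎
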